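# A Short Proof of a Corrected Central Limit Theorem for Spiked Eigenvalues of Separable Sample Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the limit theorem of Zhang, Gao, Pan and Yang (2019) for the spiked eigenvalues of $\Gamma X\Omega X^*\Gamma^*$, after correcting its statement. The original assumptions are that $X$ has i.i.d. entries with four moments, the spikes of $\Gamma\Gamma^*$ are separated and dominate the rest of its spectrum, and $\Omega$ has diverging effective rank. Under exactly these assumptions, each cluster of normalized spiked eigenvalues is approximated by the eigenvalues of a small matrix of quadratic forms. The proof uses one inequality between quadratic forms and one second moment. Two explicit examples show that the Gaussian limit and the asymptotic independence asserted in the original theorem can both fail. We obtain the Gaussian limit when $\Omega^2$ also has diverging effective rank and the covariances converge. The added rank condition is necessary for Gaussian data. Independence follows when, in addition, an explicit fourth-cumulant term vanishes.

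**Keywords:** Effective rank; principal component analysis; quadratic form; separable covariance model; spiked eigenvalue.

**JEL Classification:** C21, C32, C55.

## 1 Introduction

Large panels in economics and demography are usually dependent both across units and over time. The leading eigenvalues of their sample covariance matrices are commonly read as evidence of common factors. However, persistence over time can produce such eigenvalues by itself; see Zhang, Pan and Gao [22] and Onatski and Wang [15]. Separating the two explanations requires a distribution theory for these eigenvalues.

In fixed dimension this theory goes back to Anderson [1], and Eaton and Tyler [9] derive it from a deterministic eigenvalue inequality. For the high-dimensional spiked model of Johnstone [12], central limit theorems (CLTs) are given by Bai and Yao [3] and, for divergent spikes, by Cai, Han and Pan [6]. Separable models are treated by Ding and Yang [8], Tian [17], and Wang and Qin [19].

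Zhang, Gao, Pan and Yang [20] study $\Gamma X\Omega X^*\Gamma^*$, where $\Gamma$ describes temporal dependence and $\Omega$ describes cross-sectional dependence. Their main result, Theorem 1, requires of $\Omega$ only that its effective rank $r^*(\Omega)=\operatorname{tr}\Omega/\|\Omega\|_2$ diverge. It asserts that each cluster of normalized spiked eigenvalues converges to the spectrum of a Gaussian matrix, and that different clusters are asymptotically independent. The proof first establishes consistency and then reduces a determinant equation by a Schur complement. It next bounds a resolvent term through a four-part moment expansion, and finally invokes a CLT for sesquilinear forms from [3].

**That theorem is false as printed**, as Section 2 shows. We therefore prove it with the necessary corrections, as follows.

1. Under the assumptions of [20] alone, each cluster equals the spectrum of an explicit matrix of quadratic forms, up to an error $O_P(r^*(\Omega)^{-1/2})$ (Theorem 1).
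2. If also $r^*(\Omega^2)\to\infty$ and the covariances converge, the limit is the one stated in [20]. Independence holds if a fourth-cumulant term vanishes, and for simple nondegenerate spikes only then (Theorem 2).
3. For Gaussian entries, the stated limit forces $r^*(\Omega^2)\to\infty$. Hence no weaker condition on $\Omega$ can serve for all entry distributions (Proposition 1).

The simplification comes from placing the sample covariance matrix between two block-diagonal matrices whose eigenvalues can be read off. This one step locates the whole cluster and expands it. It needs no preliminary consistency result, determinant, resolvent, sample eigenvector or truncation. Beyond elementary facts, we quote only Weyl's monotonicity principle and the martingale CLT.

The closest earlier work on this step is relative perturbation theory. Jirak and Wahl [11, Theorem 3] expand a multiple eigenvalue by first separating the perturbed eigenvalues and then applying a contraction argument to spectral projectors. Wahl [18] and Stankewitz and Wahl [16, Section 5.2] use perturbation series, and Bae and Polonik [2] give related cluster expansions. Our Lemma 1 is a bound of the same type, and its weighted norm is the one in [18]. Our contribution there is the direct proof, based on the familiar device of absorbing an off-diagonal block into the diagonal blocks. Unweighted quadratic bounds are due to Mathias [14] and Li and Li [13]. Our Lemma 2 is the classical CLT for quadratic forms; see de Jong [7] and Bhansali, Giraitis and Kokoszka [4]. We include a martingale proof along the usual lines so that no part of the work is left to a citation. All our comments concern the working paper [20], and we make no claim about its authors' later article [21].

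Section 2 presents the two examples, Section 3 sets up the model, and Section 4 states the results. Section 5 concludes. The proofs are in the Appendix.

## 2 Motivation

Both examples satisfy the hypotheses of [20, Theorem 1], recalled below as Assumptions 1–4. In both, $X=(z_{ts}/\sqrt n)$ is $T\times n$ and the eigenvalues $\lambda_k$ of $\Gamma X\Omega X^*\Gamma^*$ can be computed exactly.

### 2.1 A Non-Gaussian Limit

Let the $z_{ts}$ be independent standard normal variables, $\Gamma=e_1e_1^*$, and $\Omega=\operatorname{diag}(n^{3/4},1,\dots,1)$. There is one spike, equal to 1, and $r^*(\Omega)\ge n^{1/4}\to\infty$. Since $\lambda_1=n^{-1}\sum_s\Omega_{ss}z_{1s}^2$,

$$
\frac{n}{\sqrt{\operatorname{tr}\Omega^2}}\Big(\lambda_1-\frac{\operatorname{tr}\Omega}{n}\Big)
=\frac{n^{3/4}(z_{11}^2-1)+\sum_{s\ge2}(z_{1s}^2-1)}{\sqrt{n^{3/2}+n-1}}
\xrightarrow{d}\chi_1^2-1 .
$$

The limit asserted in [20, (4.3)] is $N(0,2)$. The discrepancy arises because one eigenvalue of $\Omega$ can be negligible in $\operatorname{tr}\Omega$ and still dominate $\operatorname{tr}\Omega^2$. Step (8.13) of the proof in [20] fails in this case.

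### 2.2 Dependence between Separated Spikes

Let the $z_{ts}$ be independent symmetric signs and $\Omega=I$. Put $u_1=(e_1+e_2)/\sqrt2$, $u_2=(e_1-e_2)/\sqrt2$ and $\Gamma=\sqrt2\,e_1u_1^*+e_2u_2^*$, so that the spikes are 2 and 1.

The upper left $2\times2$ block of $XX^*$ has unit diagonal and off-diagonal entry $\rho=n^{-1}\sum_s z_{1s}z_{2s}$. Its eigenvectors are therefore given by $u_1$ and $u_2$. With probability tending to one, $\lambda_1=2(1+\rho)$ and $\lambda_2=1-\rho$. Thus

$$
\sqrt n\,\big(\lambda_1/2-1,\ \lambda_2-1\big)\xrightarrow{d}(\xi,-\xi),\qquad \xi\sim N(0,1),
$$

whereas the limit asserted in [20] has independent coordinates.

## 3 The Separable Covariance Model

The data matrix is $\Gamma X\Omega^{1/2}$. Here $X$ is a random $(T+L)\times n$ matrix, $\Gamma$ is a deterministic $T\times(T+L)$ matrix, and $\Omega$ is a deterministic $n\times n$ matrix. Limits are taken as $n\to\infty$, and $T$ and $L$ may depend on $n$ in any way. As in the calculations of [20], the matrices are real. Remark 5 covers complex entries and $L=\infty$.

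For a symmetric matrix $M$, let $\lambda_j(M)$ be its $j$-th largest eigenvalue and $\boldsymbol\lambda(M)$ the vector of its eigenvalues in decreasing order. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. We abbreviate $\lambda_k=\lambda_k(\Gamma X\Omega X^*\Gamma^*)$.

Take a singular value decomposition $\Gamma=V\Lambda^{1/2}U$, where $V$ is orthogonal, $\Lambda=\operatorname{diag}(\mu_1\ge\dots\ge\mu_T)$, and $U$ has orthonormal rows $u_1^*,\dots,u_T^*$. Define

$$
\delta=\frac{\|\Omega\|_F}{\operatorname{tr}\Omega},\qquad
W=\frac{n}{\|\Omega\|_F}\Big(UX\Omega X^*U^*-\frac{\operatorname{tr}\Omega}{n}I\Big).
$$

Then we have the exact identity

$$
\frac{n}{\operatorname{tr}\Omega}\,V^*\Gamma X\Omega X^*\Gamma^*V=\Lambda+\delta\,\Lambda^{1/2}W\Lambda^{1/2}. \tag{3.1}
$$

Since $\operatorname{tr}\Omega^2\le\|\Omega\|_2\operatorname{tr}\Omega$, we also have $\delta^2\le1/r^*(\Omega)$.

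## 4 Asymptotic Properties of the Spiked Eigenvalues

The first four assumptions are those of [20].

**Assumption 1 (Moments).** The entries of $\sqrt nX$ are independent copies of a fixed random variable with mean 0, variance 1 and fourth moment $\gamma_4<\infty$.

**Assumption 2 (Separated Spikes).** The first $K$ eigenvalues $\mu_k$ take values $\alpha_1>\dots>\alpha_{\mathcal L}>0$ with fixed multiplicities $n_1,\dots,n_{\mathcal L}$. For some constant $c>0$, we have $\alpha_{i-1}-\alpha_i\ge c\alpha_i$ for $2\le i\le\mathcal L$, and $\mu_K-\mu_{K+1}\ge c\mu_K$.

**Assumption 3 (Effective Rank).** $\Omega$ is positive semi-definite and $r^*(\Omega)\to\infty$.

**Assumption 4 (Dominant Spikes).** For every $\varepsilon>0$ there is a constant $K_\varepsilon$ such that $\sum_{k\ge K_\varepsilon}\mu_k<\varepsilon\mu_K/2$ for all large $n$.

The ratio $\mu_1/\mu_K$ is allowed to diverge. Let $m_i=n_1+\dots+n_{i-1}$, let $J_i=\{m_i+1,\dots,m_i+n_i\}$, and let $W_i$ be the principal submatrix of $W$ indexed by $J_i$. The normalized $i$-th cluster is

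$$
\boldsymbol\zeta_i=\frac{n}{\alpha_i\sqrt{\operatorname{tr}\Omega^2}}\Big(\lambda_k-\alpha_i\frac{\operatorname{tr}\Omega}{n}\Big)_{k\in J_i}.
$$

This is the vector in [20, (4.3)], where the common value $\alpha_i$ is written $\mu_i$. Finally, put

$$
\kappa_{klk'l'}=(\gamma_4-3)\,\frac{\sum_s\Omega_{ss}^2}{\operatorname{tr}\Omega^2}\sum_t u_{kt}u_{lt}u_{k't}u_{l't}.
$$

**Theorem 1.** *Under Assumptions 1–4, for $i=1,\dots,\mathcal L$,*

$$
\boldsymbol\zeta_i=\boldsymbol\lambda(W_i)+O_P(\delta),\qquad \delta\le r^*(\Omega)^{-1/2}\to0. \tag{4.1}
$$

*The entries of $W$ have mean zero and variance at most $\gamma_4+1$, and*

$$
\begin{aligned}
\operatorname{Cov}(W_{kl},W_{k'l'})
&=\frac{n^2}{\operatorname{tr}\Omega^2}\operatorname{Cov}\big(u_k^*X\Omega X^*u_l,\ u_{k'}^*X\Omega X^*u_{l'}\big)\\
&=\mathbf 1_{\{k=k',\,l=l'\}}+\mathbf 1_{\{k=l',\,l=k'\}}+\kappa_{klk'l'} .
\end{aligned}\tag{4.2}
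$$

**Remark 1.** Theorem 1 gives $n\lambda_k/(\mu_k\operatorname{tr}\Omega)\to1$ in probability for $k\le K$. The conclusion of [20] that the leading sample eigenvalues reflect the temporal structure therefore needs no correction. Moreover, $\boldsymbol\zeta_i$ has a given limit law if and only if $\boldsymbol\lambda(W_i)$ has that limit law.

The Gaussian limit requires one more condition.

**Assumption 5 (Effective Rank of the Square).** $r^*(\Omega^2)=\operatorname{tr}\Omega^2/\|\Omega\|_2^2\to\infty$.

**Remark 2.** We have $r^*(\Omega)^2/n\le r^*(\Omega^2)\le r^*(\Omega)$. Hence Assumption 5 holds whenever $r^*(\Omega)/\sqrt n\to\infty$, for instance when $\|\Omega\|_2$ is bounded and $\operatorname{tr}\Omega$ has order $n$.

**Theorem 2.** *Let Assumptions 1–5 hold.*

*(a) Fix one or more clusters, indexed by $\mathcal S\subset\{1,\dots,\mathcal L\}$, and suppose that the covariances (4.2) among the entries of $W_i$, $i\in\mathcal S$, converge. Then*

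$$
(\boldsymbol\zeta_i)_{i\in\mathcal S}\xrightarrow{d}\big(\boldsymbol\lambda(R_i)\big)_{i\in\mathcal S},
$$

*where the $R_i$ are centered, jointly Gaussian symmetric matrices with the limiting covariances.*

*(b) Let $i\ne j$, and suppose that $\kappa_{klk'l'}\to0$ for all $k,l\in J_i$ and $k',l'\in J_j$. Then $\boldsymbol\zeta_i$ and $\boldsymbol\zeta_j$ are asymptotically independent, in the sense that every subsequential limit of their joint law is a product law.*

*(c) Suppose that all $n_i=1$ and that $\liminf\operatorname{Var}W_{kk}>0$ for $k\le K$. The latter is automatic if $\gamma_4>1$. Then*

$$
\left(\frac{\lambda_k-\mu_k\operatorname{tr}\Omega/n}{\mu_k\sqrt{\operatorname{Var}(u_k^*X\Omega X^*u_k)}}\right)_{k\le K}\xrightarrow{d}N(0,I_K) \tag{4.3}
$$

*if and only if $\kappa_{kkll}\to0$ for all distinct $k,l\le K$.*

**Remark 3.** Convergence of the covariances in (a) is presupposed in [20, (4.4)], and by boundedness it always holds along subsequences. Some nondegeneracy is needed in (c), because the denominator is zero for symmetric signs with $\Omega=I$ and $u_k=e_k$. The condition in (b) holds in each of the following cases:

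- $\gamma_4=3$;
- $\sum_s\Omega_{ss}^2=o(\operatorname{tr}\Omega^2)$;
- the vectors $u_k$ of one cluster have supports disjoint from those of the other;
- $\max_t|u_{kt}|\to0$ for all $k\in J_i$.

The last case follows from $|\sum_tu_{kt}u_{lt}u_{k't}u_{l't}|\le\max_t|u_{kt}|$. For simple spikes and diagonal $\Omega$, a corresponding fourth-cumulant term appears in Tian [17, Theorem 2.10].

The next result shows that Assumption 5 cannot be weakened.

**Proposition 1.** *Let Assumptions 1–4 hold with Gaussian entries. If some $\boldsymbol\zeta_i$ converges in distribution to the ordered eigenvalues of a centered Gaussian symmetric matrix, then Assumption 5 holds.*

**Remark 4.** For Gaussian entries, $\kappa=0$ and the law of $W$ does not depend on $U$. All the conclusions of [20, Theorem 1] then hold if and only if Assumption 5 does. By (4.1), the $\Omega$ of Section 2.1 produces the limit $\chi_1^2-1$ for every $\Gamma$ satisfying Assumptions 2 and 4 with $n_1=1$. The same correction is therefore needed in the unit root application of [20, Section 5.2].

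## 5 Conclusions and Discussion

For separated, dominant spikes and entries with four moments, the two effective ranks play different roles. Divergence of $r^*(\Omega)$ makes the sample covariance matrix a small relative perturbation of a multiple of $\Gamma\Gamma^*$, which reduces each cluster to a fixed-size matrix of quadratic forms. Divergence of $r^*(\Omega^2)$ makes those forms asymptotically Gaussian. Their correlation across clusters is governed by the fourth cumulant of the entries and the overlap of the vectors $u_k$. Tests that rely on independent normal limits should take both of the last two points into account.

## Appendix: Proofs of the Results

We use two textbook results.

- **Weyl's monotonicity principle** [10, Section 4.3]. If $M\preceq M'$, meaning that $M'-M$ is positive semi-definite, then $\lambda_j(M)\le\lambda_j(M')$ for all $j$.
- **The martingale CLT** [5, Theorem 35.12]. For each $n$, let $(\xi_p)$ be square-integrable martingale differences for a filtration $(\mathcal F_p)$. Suppose that $\sum_p\mathbb E(\xi_p^2\mid\mathcal F_{p-1})\to\sigma^2$ in probability for a constant $\sigma^2>0$, and that $\sum_p\mathbb E\,\xi_p^2\mathbf 1_{\{|\xi_p|>t\}}\to0$ for every $t>0$. Then $\sum_p\xi_p\xrightarrow{d}N(0,\sigma^2)$.

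### Proof of Theorem 1

We begin with a deterministic lemma.

**Lemma 1.** *Let $D=\operatorname{diag}(d_1\ge\dots\ge d_T)$ and $J=\{m+1,\dots,m+r\}$. Suppose that $d_k=0$ for $k\in J$ and $|d_k|\ge g>0$ for $k\notin J$. Put $G=\operatorname{diag}(\max\{|d_k|,g\})$. Let $E$ be symmetric, with principal submatrix $E_J$ on $J$. If $\epsilon=\|G^{-1/2}EG^{-1/2}\|_2\le1/4$, then*

$$
|\lambda_{m+j}(D+E)-\lambda_j(E_J)|\le4g\epsilon^2,\qquad 1\le j\le r .
$$

*Proof.* Split any vector as $v=x+y$, with $x$ supported on $J$ and $y$ off $J$. Put $a^2=x^*Gx=g\|x\|^2$ and $b^2=y^*Gy=\sum_{k\notin J}|d_k|v_k^2$. Since $2\epsilon ab\le4\epsilon^2a^2+b^2/4$,

$$
|v^*Ev-x^*Ex|\le2\epsilon ab+\epsilon b^2\le4\epsilon^2a^2+\tfrac12b^2 .
$$

In other words, $M_-\preceq D+E\preceq M_+$, where

$$
M_\pm=\big(E_J\pm4g\epsilon^2I\big)\ \oplus\ \operatorname{diag}\big(d_k\pm\tfrac12|d_k|\big)_{k\notin J}.
$$

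The first block has norm at most $g\epsilon+4g\epsilon^2\le g/2$. The second has $m$ diagonal entries that are at least $g/2$, and its other diagonal entries are at most $-g/2$. Hence $\lambda_{m+j}(M_\pm)=\lambda_j(E_J)\pm4g\epsilon^2$, and monotonicity completes the proof. $\square$

We next compute the moments of $W$. Let $z$ be the vector obtained by stacking the columns of $\sqrt nX$. For a symmetric matrix $C=(c_{pr})$, put

$$
q(C)=z^*Cz-\operatorname{tr}C=\sum_pc_{pp}(z_p^2-1)+2\sum_{r<p}c_{pr}z_pz_r .
$$

The summands are centered and uncorrelated, so

$$
\operatorname{Cov}\big(q(C),q(C')\big)=2\operatorname{tr}(CC')+(\gamma_4-3)\sum_pc_{pp}c'_{pp}, \tag{A.1}
$$

$$
\min\{2,\gamma_4-1\}\,\|C\|_F^2\le\operatorname{Var}q(C)\le(\gamma_4+1)\|C\|_F^2 . \tag{A.2}
$$

With $A=\Omega/\|\Omega\|_F$ and $M_{kl}=(u_ku_l^*+u_lu_k^*)/2$, the definition of $W$ reads

$$
W_{kl}=q(A\otimes M_{kl}),\qquad \|A\otimes M_{kl}\|_F=\|M_{kl}\|_F\le1 . \tag{A.3}
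$$

Now (A.1) gives (4.2), and (A.2) gives $\mathbb EW_{kl}^2\le\gamma_4+1$.

To prove (4.1), fix $i$ and put $\nu_k=\mu_k/\alpha_i$ and $g=c/(1+c)$. Assumption 2 gives

$$
|\nu_k-1|\ge g\max\{1,\nu_k\},\qquad k\notin J_i .
$$

We apply Lemma 1 with $J=J_i$, $D=\Lambda/\alpha_i-I$ and $E=\delta\Lambda^{1/2}W\Lambda^{1/2}/\alpha_i$. Then $E_J=\delta W_i$, and by (3.1) the $j$-th coordinate of $\boldsymbol\zeta_i$ is $\lambda_{m_i+j}(D+E)/\delta$.

The $(k,l)$ entry of $G^{-1/2}EG^{-1/2}$ is $\delta\sqrt{w_kw_l}\,W_{kl}$, where

$$
w_k=\nu_k/G_{kk}\le\min\{1,\nu_k\}/g .
$$

Since $\alpha_i\ge\mu_K$, Assumption 4 with $\varepsilon=1$ yields $\sum_kw_k\le K_1/g$. Bounding the spectral norm by the Frobenius norm,

$$
\mathbb E\,\epsilon^2\le\delta^2\sum_{k,l}w_kw_l\,\mathbb EW_{kl}^2\le(\gamma_4+1)(K_1/g)^2\,\delta^2 .
$$

Thus $\epsilon=O_P(\delta)$, and $\epsilon\le1/4$ with probability tending to one. On that event, Lemma 1 bounds every coordinate of $\boldsymbol\zeta_i-\boldsymbol\lambda(W_i)$ in absolute value by $4g\epsilon^2/\delta=O_P(\delta)$. $\square$

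### Proof of Theorem 2

**Lemma 2.** *Under Assumption 1, let $C=C_n$ be symmetric matrices with $\|C\|_F=O(1)$, $\|C\|_2\to0$ and $\operatorname{Var}q(C)\to\sigma^2$. Then $q(C)\xrightarrow{d}N(0,\sigma^2)$.*

*Proof.* The case $\sigma=0$ follows from Chebyshev's inequality, so let $\sigma>0$. Let $N$ be the strictly lower triangular part of $C$. For $p\le r$,

$$
(NN^*)_{pr}=\sum_{s<p}c_{ps}c_{sr}=(NC)_{pr}.
$$

Since $NN^*$ is symmetric, the number $\eta=\|NN^*\|_F=\|N^*N\|_F$ satisfies

$$
\eta^2\le2\|NC\|_F^2\le2\|C\|_F^2\|C\|_2^2\to0 . \tag{A.4}
$$

Put $y=Nz$, $a_p=c_{pp}(z_p^2-1)$ and $b_p=2z_py_p$. Then $q(C)=\sum_p(a_p+b_p)$ is a sum of martingale differences for $\mathcal F_p=\sigma(z_1,\dots,z_p)$. With $h=(c_{pp})_p$, the sum of their conditional variances is

$$
(\gamma_4-1)\|h\|^2+4(\mathbb Ez_1^3)\,h^*Nz+4\,z^*N^*Nz .
$$

Its mean is $\operatorname{Var}q(C)$. Moreover, $\operatorname{Var}(h^*Nz)=h^*NN^*h\le\eta\|C\|_F^2$, and $\operatorname{Var}(z^*N^*Nz)\le(\gamma_4+1)\eta^2$ by (A.2). The sum therefore converges to $\sigma^2$ in probability.

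It suffices to check the Lindeberg condition for $a_p$ and $b_p$ separately, because

$$
(a+b)^2\mathbf 1_{\{|a+b|>2t\}}\le4a^2\mathbf 1_{\{|a|>t\}}+4b^4/t^2 .
$$

For $a_p$, dominated convergence gives

$$
\sum_p\mathbb E\,a_p^2\mathbf 1_{\{|a_p|>t\}}\le\|C\|_F^2\ \mathbb E\big[(z_1^2-1)^2\mathbf 1_{\{\|C\|_2|z_1^2-1|>t\}}\big]\to0 .
$$

For $b_p$, expanding the fourth power gives $\mathbb Ey_p^4\le(\gamma_4+3)\big((NN^*)_{pp}\big)^2$. Hence $\sum_p\mathbb Eb_p^4\le16\gamma_4(\gamma_4+3)\eta^2\to0$, and the martingale CLT applies. $\square$

*(a)* By (A.3), any fixed linear combination of the entries of $W_i$, $i\in\mathcal S$, equals $q(A\otimes M)$ for a symmetric $M$ with $\|M\|_F=O(1)$. We have $\|A\otimes M\|_F=\|M\|_F$, and Assumption 5 gives

$$
\|A\otimes M\|_2=r^*(\Omega^2)^{-1/2}\|M\|_2\to0 .
$$

Lemma 2 and the Cramér–Wold device show that $(W_i)_{i\in\mathcal S}\xrightarrow{d}(R_i)_{i\in\mathcal S}$. Ordered eigenvalues are continuous functions of a symmetric matrix, so (4.1) proves (a).

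*(b)* Every subsequence has a further subsequence along which all the relevant covariances converge, so that (a) applies. By (4.2), the covariance between an entry of $W_i$ and an entry of $W_j$ is $\kappa_{klk'l'}$, which tends to zero. The jointly Gaussian matrices $R_i$ and $R_j$ are then independent.

*(c)* Let $v_k=\operatorname{Var}W_{kk}$. By (A.2) and (A.3), $\min\{2,\gamma_4-1\}\le v_k\le\gamma_4+1$. The $k$-th coordinate in (4.3) is $\boldsymbol\zeta_k/\sqrt{v_k}$. Along any subsequence on which the covariances converge, (a) gives a centered normal limit with unit variances and correlations $\lim\kappa_{kkll}/\sqrt{v_kv_l}$. All these limits equal $N(0,I_K)$ exactly when $\kappa_{kkll}\to0$ for $k\ne l$. $\square$

### Proof of Proposition 1

Summing the coordinates in (4.1) shows that $\operatorname{tr}W_i$ converges in distribution to a centered normal variable, possibly degenerate. Let $\theta_1\ge\dots\ge\theta_n\ge0$ be the eigenvalues of $A$, so that $\sum_s\theta_s^2=1$. By rotational invariance, $\operatorname{tr}W_i$ has the law of $\sum_s\theta_s(Q_s-n_i)$ with independent $Q_s\sim\chi^2_{n_i}$. Its fourth moment is bounded, so its third moment converges to that of the limit, which is zero. That third moment is $8n_i\sum_s\theta_s^3\ge8\theta_1^3$. Hence $r^*(\Omega^2)=\theta_1^{-2}\to\infty$. $\square$

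**Remark 5 (Infinite $L$ and complex entries).** If $L=\infty$, define $q(C)$ as a mean-square limit, so that (A.1)–(A.3) persist. Lemma 2 follows by passing to finite principal submatrices of $C$ with Frobenius error tending to zero. The rest of the proof is unchanged.

For complex matrices, with moments taken in absolute value, (4.1) and Theorem 2(a) hold with Hermitian $R_i$. The covariances are then those of the real and imaginary parts of the entries. Indeed, Lemma 1 holds for Hermitian $E$. The real and imaginary parts of $W_{kl}$ have the form $q(\bar A\otimes M)$ with $M$ Hermitian and $\|M\|_F\le1$, and the upper bound in (A.2) remains valid. In Lemma 2 take $a_p=c_{pp}(|z_p|^2-1)$ and $b_p=2\operatorname{Re}(\bar z_py_p)$. The random part of the conditional variance is then a linear combination, with bounded coefficients, of $h^*Nz$, $z^*N^*Nz$, $z^\top N^\top Nz$ and their conjugates. The one new term has variance $O(\eta^2)$, because $\|N^\top N\|_F^2=\operatorname{tr}\big(\overline{NN^*}\,NN^*\big)\le\eta^2$.
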